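# On the exact metric of posterior consistency for Gaussian priors in random design regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In regression with random covariates and unknown noise variance, Choi and Schervish obtained almost sure posterior consistency in the in-probability metric. Their passage to $L^1$ requires a uniformly bounded regression function, which excludes Gaussian priors. We ask how strong a metric a Gaussian prior delivers by itself. Every Gaussian prior is almost surely consistent in the in-probability metric, jointly with the noise variance, at each function that it can approximate in mean square. If its sample paths lie in $L^r$, $0<r\le\infty$, consistency holds in $L^p$ with $1/p=1/2+1/r$. For every $r$, and every loss growing faster than the $p$th power, some such prior is inconsistent at a constant function. In particular, $L^1$ is the exact metric for orthogonal series priors with summable variances. No smoothness, sieve or condition on the covariate distribution is needed. We also obtain almost sure rates.

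*AMS subject classification:* Primary 62G20, 62G08; Secondary 60G15

*Keywords:* Almost sure consistency; Chaining; Gaussian series; In-probability metric; Sampling inequality; Unbounded kernel

## 1. Introduction

This paper determines the losses under which Gaussian priors are guaranteed to be consistent when the covariates are sampled from a distribution $Q$. The likelihood sees the regression function only at the observed covariates. An unbounded prior can therefore fit the data well while being very large on a small set that contains no observation.

Choi and Schervish [2, Theorem 6] avoid this difficulty by working with the metric $d_Q$ of convergence in $Q$-probability. Their Remark 8 passes to $L^1(Q)$ when the regression function is uniformly bounded, but neither of their examples has that property. This raises the question of whether the restriction to $d_Q$ comes from the method or from the posterior, and of what the best replacement is.

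Later work reaches integrated norms by adding regularity. Van der Vaart and van Zanten [15] obtain $L^2(Q)$ rates when the prior and the truth have smoothness above half the dimension. Pati et al. [8] give $L^1$ rates for a rescaled squared exponential process, and Xie et al. [17] treat smooth series priors. Rosa [9] removes the smoothness threshold for bounded kernels with polynomially decaying eigenvalues and a sup norm embedding property. For bounded kernels and fixed noise variance, the leave-one-out arguments of Zhang [18] and Mourtada and Rosasco [7] bound the expected $L^2(Q)$ error of the posterior mean. Koepernik and Pfaff [4] work on general metric spaces, with the truth drawn from the prior. The frequentist results just listed hold in probability or in mean, and the Gaussian priors in them have bounded variance.

We make three contributions. First, we prove almost sure consistency in $d_Q$ for every Gaussian prior, with no tail condition on the prior of the noise variance. This includes priors that give probability zero to all Kullback–Leibler neighborhoods, to which the theorem of Schwartz [11] and its extensions do not apply. Second, we show that sample paths in $L^r(Q)$ give consistency in $L^{2r/(r+2)}(Q)$, and that no faster growing loss is possible. Third, we obtain almost sure rates. In $L^1(Q)$ these require no bound on the eigenfunctions of the prior.

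Section 2 states the sampling inequality behind these results, and Section 3 sets up the model. Section 4 gives the condition on the truth and deals with the noise variance. The main theorems are in Section 5, examples are in Section 6, and limitations are discussed in Section 7. All proofs are in the appendices.

## 2. Sampling inequality for Gaussian series

Let $(T,Q)$ be a probability space. Let $X_1,X_2,\dots$ be i.i.d. from $Q$, with empirical measure $Q_n$. Write $Qf=\int f\,dQ$, $\|f\|_p=(Q|f|^p)^{1/p}$ and $\|f\|_{2,n}=(Q_nf^2)^{1/2}$. The Euclidean and $\ell^2$ norms are denoted by $|\cdot|$.

Let $\phi=(\phi_1,\phi_2,\dots):T\to\ell^2$ be measurable, and let $g_1,g_2,\dots$ be independent standard normal variables. Define

$$W(x)=\sum_j g_j\phi_j(x),\qquad s(x)=|\phi(x)|,\qquad f_\theta(x)=\langle\theta,\phi(x)\rangle\quad(\theta\in\ell^2).$$

Thus $s$ is the standard deviation of $W$, and the functions $f_\theta$ form its reproducing kernel Hilbert space. Every jointly measurable centered Gaussian process on $[0,1]^d$ has such a representation.

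**Assumption INT$_r$.** For $0<r<\infty$, we require $Qs^r<\infty$. For $r=\infty$, we require $\sup_F \mathrm E\max_{x\in F}|W(x)|<\infty$, where $F$ ranges over finite subsets of $T$. For $r=0$, nothing is required.

For $0<r<\infty$ this is the classical criterion for $W\in L^r(Q)$ almost surely. For $r=\infty$ it holds whenever $W$ has bounded paths. Throughout,

$$p=\frac{2r}{r+2},\qquad\text{with } p=2\text{ when } r=\infty.$$

**Theorem 1.** *Suppose that Assumption INT$_r$ holds with $0<r\le\infty$. Almost surely there is a finite $\Gamma$ such that*

$$\|f_\theta\|_p\le\Gamma\left(\|f_\theta\|_{2,n}+\frac{|\theta|}{\sqrt n}\right)\qquad\text{for all } n\ge1\text{ and all }\theta\in\ell^2. \tag{1}$$

To see where the exponent comes from, consider a set of probability $1/n$, which may well contain no observation. On such a set $s$ can be nearly as large as $n^{1/r}$. A function with $|\theta|=\sqrt n$ can then have height nearly $n^{1/2+1/r}$ there, and its $L^q$ norm stays bounded only if $1/q\ge1/2+1/r$.

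It is essential that (1) has no logarithmic factor, because our assumptions only give $|\theta|=o(\sqrt n)$ for the posterior mean. For bounded $s$, Rudelson's inequality [10] gives an $L^2$ comparison with an extra factor $\sqrt{\log n}$. Dimension-free versions are due to van Handel [16]. For $r=2$ and a single $n$, a bound in probability follows from the Rademacher estimates of Bartlett and Mendelson [1]. For Sobolev spaces, Krieg and Sonnleitner [5] found that random points lose no logarithm when the error is measured with a smaller exponent.

## 3. The model

We observe $D_n=\{(X_i,Y_i)\}_{i=1}^n$ and use the model

$$\begin{aligned}
Y_i&=\eta(X_i)+\epsilon_i,\qquad \epsilon_i\ \text{i.i.d. } N(0,\sigma^2)\text{ given }\sigma,\\
\eta&=\mu+W,\qquad \sigma\sim\Pi_2\ \text{ independently of } W.
\end{aligned} \tag{2}$$

The errors are independent of the covariates, $\mu$ is a fixed measurable function, and $\Pi_2$ is a probability measure on $(0,\infty)$. We write $P_0$ for the law of the data under the true parameter $(\eta_0,\sigma_0)$, where $\sigma_0>0$. As in [2],

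$$d_Q(\eta,\eta_0)=\inf\{\delta>0: Q(|\eta-\eta_0|>\delta)<\delta\}.$$

## 4. Sufficient conditions

### 4.1. Condition on the true parameter

**Assumption SUP.** The value $\sigma_0$ is in the support of $\Pi_2$, and $\inf_{\theta}\|\eta_0-\mu-f_\theta\|_2=0$.

Under INT$_2$, the second requirement says that $\eta_0-\mu$ belongs to the support of $W$ in $L^2(Q)$. It remains meaningful when INT$_2$ fails. In that case $\|\eta-\eta_0\|_2=\infty$ with prior probability one, so almost every parameter has infinite Kullback–Leibler divergence from the truth.

### 4.2. The noise variance

We do not construct tests. The noise variance is handled directly through its marginal likelihood.

**Theorem 2.** *Under Assumption SUP, for every $\delta>0$,*

$$\Pi\{|\sigma/\sigma_0-1|>\delta\mid D_n\}\to0\quad a.s.\ [P_0].$$

## 5. Posterior consistency in integrated metrics

Theorem 3 gives the positive results, and Theorem 4 shows that each of them is best possible.

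**Theorem 3.** *Suppose that Assumption SUP holds, and let $\delta>0$.*

(1) *For every prior of the form (2),*

$$\Pi\{d_Q(\eta,\eta_0)<\delta,\ |\sigma/\sigma_0-1|<\delta\mid D_n\}\to1\quad a.s.\ [P_0].$$

(2) *If Assumption INT$_r$ also holds with $0<r\le\infty$, then*

$$\Pi\{\|\eta-\eta_0\|_p<\delta,\ |\sigma/\sigma_0-1|<\delta\mid D_n\}\to1\quad a.s.\ [P_0].$$

**Theorem 4.** *Let $0\le r\le\infty$, and let $G:[0,\infty)\to[0,\infty)$ be nondecreasing with $\limsup_{t\to\infty}G(t)/t^p=\infty$. Let $Q$ be uniform on $[0,1]$, and take $\mu\equiv0$ and $\eta_0\equiv1$. There are continuous functions $\phi_j$ and integers $n_k\uparrow\infty$ with the following properties.*

(i) *Assumption INT$_r$ holds, and the $\phi_j$ span a dense subspace of $C[0,1]$. If $r=\infty$, then $W$ has continuous paths.*

(ii) *Whenever $\sigma_0$ is in the support of $\Pi_2$,*

$$\Pi\left\{\int G(|\eta-\eta_0|)\,dQ>k\ \Big|\ D_{n_k}\right\}\to1\quad a.s.\ [P_0].$$

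**Remark 5.** Let $G$ be nondecreasing with $G(0+)=0$. The two theorems show that the posterior law of $\int G(|\eta-\eta_0|)\,dQ$ concentrates at zero in all problems satisfying SUP and INT$_r$ **if and only if** $G(t)=O(t^{p})$ as $t\to\infty$. For sufficiency, use $G(t)\le\delta+C_\delta t^p$ when $r>0$, and part (1) of Theorem 3 when $r=0$. Three cases stand out.

| Class of Gaussian priors | Strongest guaranteed loss |
|---|---|
| All | Bounded losses, that is, $d_Q$ |
| Paths in $L^2(Q)$ | $L^1(Q)$ |
| Bounded paths | $L^2(Q)$ |

When $r\ge2$, the covariance operator of $W$ on $L^2(Q)$ has summable eigenvalues $\lambda_j$, and the argument also yields rates.

**Theorem 6.** *Suppose that Assumptions SUP and INT$_r$ hold with $2\le r\le\infty$. Let $\xi_n\to0$, $\theta_n\in\ell^2$ and $F\in L^2(Q)$ satisfy $|\eta_0-\mu-f_{\theta_n}|\le\xi_nF$ and*

$$|\theta_n|^2+\sum_j\log(1+n\lambda_j)+\log n=O(n\xi_n^2).$$

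*Then, for every $M_n\to\infty$,*

$$\Pi\{\|\eta-\eta_0\|_p>M_n\xi_n\mid D_n\}\to0\quad a.s.\ [P_0].$$

## 6. Examples of Gaussian priors

In both examples, $\sigma_0$ is in the support of $\Pi_2$.

### 6.1. Example 1: arbitrary orthonormal bases

Let $\{e_j\}$ be any orthonormal basis of $L^2(Q)$, and let $\eta=\sum_j\tau_jg_je_j$ with all $\tau_j>0$. Choi and Schervish [2, Section 6.1] obtain $d_Q$-consistency for series on $[0,1]$ with $\sum\tau_j\|e_j\|_\infty<\infty$ and $\sum\tau_j\|e_j'\|_\infty<\infty$.

By Theorem 3, the condition $\sum\tau_j^2<\infty$ alone gives $L^1(Q)$-consistency at every $\eta_0\in L^2(Q)$. This is just the condition for the series to converge in $L^2(Q)$. No exponent above one is possible, since the prior of Theorem 4 with $r=2$ takes this form in its Karhunen–Loève basis. The first of the two conditions in [2] implies INT$_\infty$, and so gives $L^2(Q)$-consistency by itself.

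Now let $\tau_j=j^{-\alpha-1/2}$ and $\eta_0=\sum\zeta_je_j$ with $\sum j^{2\beta}\zeta_j^2<\infty$, where $\alpha,\beta>0$. Put $\gamma=\min(\alpha,\beta)$. The function

$$F^2=\sum_{k\ge0}4^{\gamma k}\Big(\eta_0-\sum_{j\le2^k}\zeta_je_j\Big)^2$$

is integrable. Let $J$ be a power of two of order $n^{1/(2\alpha+1)}$, and let $\theta_n=(\zeta_j/\tau_j)_{j\le J}$. Then $|\theta_n|^2=O(J^{2\alpha+1-2\gamma})$ and $\sum\log(1+n\tau_j^2)=O(J)$. Theorem 6 gives the familiar white noise rate $n^{-\gamma/(2\alpha+1)}$ in $L^1(Q)$, almost surely and for every basis.

### 6.2. Example 2: processes with continuous paths

If $T=[0,1]^d$ and $W$ has continuous paths, Theorem 3 gives $L^2(Q)$-consistency for every $Q$. Suppose also that $n\xi_n^2\ge\log n$ and that $\xi_n$ satisfies the concentration inequality of van der Vaart and van Zanten [14],

$$\inf\{|\theta|^2:\|\eta_0-\mu-f_\theta\|_\infty\le\xi_n\}-\log\Pr(\|W\|_\infty<\xi_n)\le n\xi_n^2.$$

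Since $\prod_j(1+n\lambda_j)^{-1/2}=\mathrm Ee^{-n\|W\|_2^2/2}\ge e^{-3n\xi_n^2/2}$, Theorem 6 applies with $F=1$. The rate therefore holds in $L^2(Q)$ almost surely, with no smoothness threshold.

Finite values of $r$ arise naturally on unbounded domains. On $[0,\infty)$, consider the smoothing spline prior given by $k$-fold integrated Brownian motion plus an independent polynomial of degree $k$ with standard normal coefficients. Here $s(x)$ is of order $(1+x)^{k+1/2}$, and SUP holds at every $\eta_0\in L^2(Q)$. The posterior is $d_Q$-consistent for every $Q$, and $L^1(Q)$-consistent when $Q$ has $2k+1$ moments.

## 7. Discussion

The in-probability metric of [2] is exactly what Gaussianity alone guarantees. Each additional degree of integrability of the paths improves it by the amount given by $1/p=1/2+1/r$. The obstruction is extrapolation to small sets without observations, which is also why least squares estimates are truncated in distribution-free theory [3, Chapter 10].

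Our sharpness statement concerns classes of priors, and a particular prior may do better. We have not treated mixtures of Gaussian priors, such as the random length scale in [2, Section 6.2], because $\Gamma$ in (1) depends on the covariance. For processes with bounded variance and unbounded paths, our results give every $p<2$ and say nothing about $p=2$.

## Appendix A. Proof of Theorem 1

The first lemma is a version of Talagrand's theorem on chaining in ellipsoids and 2-convex bodies [13, Chapter 3], in which the norm may change with the level. Its proof follows the interpolation and contraction method of van Handel [16]. Let $B$ be the unit ball of $\ell^2$, and put $c_0=260$.

**Lemma 7.** *Let $V_0,V_1,\dots$ be a finite or infinite sequence of continuous seminorms on $\ell^2$ with $V_j\ge\rho V_{j-1}$, where $\rho>1$. Suppose that $\mathrm EV_j(g)\le2^{j/2}$ whenever $g$ is standard normal on a finite-dimensional subspace. Then there are sets $N_j\subset\ell^2$ with $\log|N_j|\le c_02^j$ such that $e_j(\theta)=\min_{y\in N_j}V_j(\theta-y)$ satisfies*

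$$\sum_je_j(\theta)^2\le C_\rho\qquad\text{for all }\theta\in B.$$

**Proof.** We begin with the usual proof of the dual Sudakov inequality [6, Section 3.3]. Put $m=2^{j/2}$, and let $\theta_1,\dots,\theta_N\in B$ have pairwise $V_j$-distances above $1/4$. In their span, the sets $16m\theta_i+\{V_j\le2m\}$ are disjoint. By Markov's inequality and symmetry, each has Gaussian measure at least $\frac12e^{-128m^2}$. Hence $B$ has a $1/4$-net $M_j$ for $V_j$ with $\log|M_j|\le129\cdot2^j$.

Fix $\theta\in B$ and set $V_{-1}=0$. Let $h_j$ minimize $F_j(h)=|h|^2+V_j(\theta-h)^2$. Then $h_{-1}=0$ and $|h_j|^2\le F_j(h_j)\le1$. Strong convexity gives

$$F_j(h)\ge F_j(h_j)+|h-h_j|^2. \tag{A.1}$$

Applying this at level $j-1$, we find

$$\Delta_j^2:=F_j(h_j)-F_{j-1}(h_{j-1})\ge|h_j-h_{j-1}|^2+(1-\rho^{-2})V_j(\theta-h_j)^2.$$

With $b=(1-\rho^{-2})^{-1/2}$, it follows that

$$\sum_j\Delta_j^2\le1,\qquad |h_j-h_{j-1}|\le\Delta_j,\qquad V_j(\theta-h_j)\le b\Delta_j.$$

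Now put $z_{-1}=0$ and proceed recursively. Let $R_j$ be the least positive multiple of $2^{-j}$ that is at least $|h_j-z_{j-1}|$. Choose $w_j\in M_j$ so that $y_j=z_{j-1}+R_jw_j$ satisfies $V_j(h_j-y_j)\le R_j/4$. Let $z_j$ be the point of least norm in the closed convex set $\{z:V_j(z-y_j)\le R_j/4\}$.

This set contains $h_j$, so $|z_j|\le|h_j|\le1$. Therefore $R_j\le2$ for all $j$, and (A.1) gives

$$|z_j-h_j|\le V_j(\theta-z_j)\le b\Delta_j+R_j/2.$$

Consequently $R_0=1$ and

$$R_{j+1}\le\Delta_{j+1}+b\Delta_j+R_j/2+2^{-j-1}.$$

The triangle inequality for finite sums yields $(\sum R_j^2)^{1/2}\le2b+6$. Since $V_j(\theta-y_j)\le b\Delta_j+R_j/4$, we get $\sum V_j(\theta-y_j)^2\le C_\rho$.

Finally, $y_j$ is determined by $(R_i,w_i)_{i\le j}$. As $\theta$ varies it takes at most $\prod_{i\le j}2^{i+1}|M_i|\le e^{c_02^j}$ values. Let $N_j$ be the set of these values. $\square$

In both applications of the lemma, $f_g$ is distributed as a conditional expectation of $W$. By Jensen's inequality, the Gaussian hypothesis can therefore be checked on $W$.

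Let $s^*$ be the nonincreasing rearrangement of $s$ on $(0,1)$.

**Lemma 8.** *Assume INT$_r$ with $2<r<\infty$, and let $n$ and $m$ be powers of two. With probability at least $1-4e^{-m}$, every $\theta\in B$ satisfies*

$$Q|f_\theta|^p\le C\left[Q_n|f_\theta|^p+\frac{(Q_ns^r+Qs^r)^{p/r}}{n^{p/2}}+m\int_0^{1/n}s^*(t)^p\,dt\right], \tag{A.2}$$

*where $C$ depends only on $r$.*

**Proof.** We use the classical double sample device. Let $X_1',\dots,X_n'$ be an independent copy of the sample. Condition on the unordered pairs $\{X_i,X_i'\}$, so that independent fair coins assign the members of each pair to the two samples. Let $S$ be the sum of $s^r$ over all $2n$ points. Write $f_{(k)}$ and $f'_{(k)}$ for the $k$th largest value of $|f|$ on the first and second samples. Put $L=8(c_0+1)$.

We first show that, with conditional probability at least $1-2e^{-m}$, every $f=f_\theta$ with $\theta\in B$ satisfies

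$$\sum_{k=2Lm}^n (f'_{(k)})^p\le C\sum_{k=1}^nf_{(k)}^p+CS^{p/r}. \tag{A.3}$$

We may assume $S>0$.

*Choice of seminorms.* For $2^j\le n$, let $[f]_j$ be the Euclidean norm of the $2^j$ largest values of $|f|$ on the $2n$ points. Put $\alpha_j=2^{-j/2}\mathrm E[W]_j$. The quantity $2^{-j}[W]_j^2$ is a running average of the ordered values of $W^2$. Jensen's inequality and Hardy's inequality in $\ell^{r/2}$ therefore give

$$\sum_j2^j\alpha_j^r\le \mathrm E\sum_j2^j\big(2^{-j}[W]_j^2\big)^{r/2}\le C\,\mathrm E\sum_{i}\big(|W(X_i)|^r+|W(X_i')|^r\big)\le CS.$$

Let $\rho=2^{1/(2r)}$ and $a_j=\max_{i\ge j}\rho^{i-j}\alpha_i$. Then $a_{j-1}\ge\rho a_j$, and

$$\sum_j2^ja_j^r\le\sum_i\alpha_i^r\sum_{j\le i}2^{(i+j)/2}\le CS.$$

Lemma 7 applies to $V_j(\theta)=[f_\theta]_j/a_j$. The resulting sets $N_j$ do not depend on the coins.

*Comparison of the samples.* Consider the indices $j$ with $m\le2^j\le n/(2L)$. For $y\in N_j$, select the $L2^j$ pairs on which the maximum of $|f_y|$ is largest, and mark a maximizing point in each. By Hoeffding's inequality, at least $L2^j/4\ge2^{j+1}$ marked points go to the first sample, except with probability $e^{-L2^j/8}$. When this happens,

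$$(f_y)'_{(L2^j)}\le(f_y)_{(2^{j+1})}.$$

The probability of a failure for some $j$ and $y$ is at most $\sum_{2^j\ge m}e^{-2^j}\le2e^{-m}$.

Suppose there is no failure, and fix $f=f_\theta$ with $\theta\in B$. For the nearest $y\in N_j$, the difference $|f-f_y|$ exceeds $u_j=2^{-j/2}a_je_j(\theta)$ at fewer than $2^j$ of the points. Hence

$$f'_{(2L2^j)}\le(f_y)'_{(L2^j)}+u_j\le(f_y)_{(2^{j+1})}+u_j\le f_{(2^j)}+2u_j.$$

Raise this to the power $p$, multiply by $2L2^j$ and sum over $j$. We have $\sum_j2^jf_{(2^j)}^p\le2\sum_kf_{(k)}^p$. Since $p/r+p/2=1$, Hölder's inequality gives

$$\sum_j2^ju_j^p\le\Big(\sum_j2^ja_j^r\Big)^{p/r}\Big(\sum_je_j(\theta)^2\Big)^{p/2}\le CS^{p/r}.$$

This proves (A.3).

*Removal of the second sample.* Put $M=8Lm$. If $M\ge n$, then (A.2) follows from $|f_\theta|\le s$. Otherwise, fix the first sample and $\theta\in B$, and choose $\tau\ge0$ with

$$Q(|f_\theta|>\tau)\le M/n\le Q(|f_\theta|\ge\tau).$$

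Let $Z=\min(|f_\theta|,\tau)^p$ and $\nu=nQZ$, so that $\nu\ge M\tau^p$. Then

$$Q|f_\theta|^p\le\frac\nu n+\int_0^{M/n}(s^*)^p\le\frac\nu n+M\int_0^{1/n}(s^*)^p. \tag{A.4}$$

The sum $\sum_iZ(X_i')$ has mean $\nu$ and variance at most $\nu^2/M$, so it is at least $\nu/2$ with probability at least $3/4$. Deleting its $2Lm$ largest terms costs at most $\nu/4$. Also, $\sum_is(X_i')^r\le4nQs^r$ with probability at least $3/4$.

When both events occur, (A.3) and (A.4) imply (A.2) for this $\theta$. Thus, if the first sample violates (A.2) for some $\theta$, then (A.3) fails with conditional probability at least $1/2$. Such samples have probability at most $4e^{-m}$. All the events are measurable, because continuity lets us restrict $\theta$ to a countable dense set. $\square$

We now prove Theorem 1. We may assume that $s$ is not zero $Q$-almost everywhere.

(a) *Case $2<r<\infty$.* For $n=2^J$, put $\beta_J=n^{p/2}\int_0^{1/n}(s^*)^p$. With $H(t)=t^{-1}\int_0^t(s^*)^p$, Hardy's inequality gives

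$$\sum_J\beta_J^{r/p}=\sum_J2^{-J}H(2^{-J})^{r/p}\le2\int_0^1H^{r/p}\le CQs^r<\infty.$$

Let $m_J\ge1$ be the least power of two that is at least $1/\beta_J$. Then $\sum_Je^{-m_J}<\infty$, and $m_J\beta_J$ is bounded. By Lemma 8, the Borel–Cantelli lemma and the strong law, almost surely

$$Q|f_\theta|^p\le C\|f_\theta\|_{2,n}^p+C'n^{-p/2}|\theta|^p$$

for all $\theta$ and all large $n=2^J$. For $2^J\le n<2^{J+1}$, use $\|f\|_{2,2^J}\le\sqrt2\|f\|_{2,n}$. The finitely many remaining $n$ are covered by $\|f_\theta\|_p\le\|s\|_p|\theta|$.

(b) *Case $0<r\le2$.* Let $w=\max(s,1)$. The map $w^{r/4-1}\phi$ satisfies INT$_4$, and $|w^{r/4-1}f_\theta|\le|f_\theta|$. By (a), $\|w^{r/4-1}f_\theta\|_{4/3}$ is bounded by the right side of (1). Hölder's inequality finishes this case, since

$$\|f_\theta\|_p\le(Qw^r)^{1/r-1/4}\|w^{r/4-1}f_\theta\|_{4/3}.$$

(c) *Case $r=\infty$.* Scale $\phi$ so that the supremum in INT$_\infty$ equals one. Then $s\le2$. Apply Lemma 7 to $V_j(\theta)=2^{j/2}\sup_T|f_\theta|$. For $\theta\in B$, the numbers $d_j=2^{-j/2}e_j(\theta)$ satisfy $\sum2^jd_j^2\le C$.

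For a measurable set $E$, the sequence $\exp\{nQ(E)/2-nQ_n(E)\}$ is a supermartingale. Apply its maximal inequality to the sets $E_{y,k}=\{|f_y|>\frac342^{-k}\}$ and take a union bound. With probability at least $1-e^{-t}$,

$$nQ(E_{y,k})\le2nQ_n(E_{y,k})+2\{t+(c_0+1)2^j+k+1\}$$

for all $n$, all $j,k\ge0$ and all $y\in N_j$.

Given $\theta\in B$, let $j(k)$ be the least $j$ with $d_j\le2^{-k-2}$. The nearest $y\in N_{j(k)}$ satisfies

$$\{|f_\theta|>2^{-k}\}\subset E_{y,k}\subset\{|f_\theta|>2^{-k-1}\}.$$

For $0\le z\le2$, we have $z^2\le4\sum_k4^{-k}1\{z>2^{-k}\}$ and $\sum_k4^{-k}1\{z>2^{-k-1}\}\le6z^2$. Hence

$$nQf_\theta^2\le48nQ_nf_\theta^2+C\Big(1+t+\sum_k4^{-k}2^{j(k)}\Big).$$

If $j(k)=j\ge1$, then $2^{-k}<4d_{j-1}$. The last sum is therefore at most $C(1+\sum_{j\ge1}2^jd_{j-1}^2)\le C$. Letting $t\to\infty$ proves (1). $\square$

## Appendix B. Proof of Theorem 2

From now on we subtract $\mu$ and so assume $\mu=0$. Put $v=\sigma^2$ and $v_0=\sigma_0^2$. Define $\Phi:\ell^2\to\mathbb R^n$ by $\Phi\theta=(f_\theta(X_i))_{i\le n}$. Let $K_n=\Phi\Phi^*$ have eigenvalues $\kappa_1,\dots,\kappa_n$, and put $A_v=K_n(K_n+v)^{-1}$. We write $Y$ and $\epsilon$ for the vectors of responses and true errors.

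**Lemma 9.** *Fix $v,\delta>0$. Almost surely, $\#\{i:\kappa_i>\delta\}=o(n)$, $\operatorname{tr}A_v=o(n)$, and*

$$\epsilon^\top A_v\epsilon\le v_0(2\operatorname{tr}A_v+8\log n)\quad\text{for all large } n. \tag{B.1}$$

**Proof.** Given $\gamma>0$, choose $k$ with $Q(\sum_{j>k}\phi_j^2>\gamma)<\gamma$. Set to zero the first $k$ columns of $\Phi$, and also the rows with $\sum_{j>k}\phi_j(X_i)^2>\gamma$. Eventually this is a perturbation of rank at most $k+\gamma n$, and what remains has squared Hilbert–Schmidt norm at most $\gamma n$. So at most $k+\gamma n+\gamma n/\delta$ of the $\kappa_i$ exceed $\delta$. Since $\gamma$ and $\delta$ are arbitrary, the first two claims follow.

Given the covariates, $\mathrm E\exp\{\epsilon^\top A_v\epsilon/(4v_0)\}=\det(I-A_v/2)^{-1/2}\le e^{\operatorname{tr}A_v/2}$. Markov's inequality and the Borel–Cantelli lemma give (B.1). $\square$

The posterior density of $v$ with respect to its prior is proportional to $e^{-n\ell_n(v)/2}$, where

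$$\ell_n(v)=\frac1n\sum_i\log\frac{\kappa_i+v}{\kappa_i+1}+\frac1nY^\top(K_n+v)^{-1}Y.$$

(a) *Compact sets.* By Lemma 9, the first term tends to $\log v$. For the second, write $|z|_v^2=z^\top(K_n+v)^{-1}z$. Decompose $Y=\Phi\theta+b+\epsilon$, where $b_i=(\eta_0-f_\theta)(X_i)$. Then

$$|\Phi\theta|_v\le|\theta|,\qquad v|b|_v^2\le|b|^2,\qquad v|\epsilon|_v^2=|\epsilon|^2-\epsilon^\top A_v\epsilon.$$

Assumption SUP, the strong law and Lemma 9 show that the second term tends to $v_0/v$. Both terms are monotone in $v$. Hence, almost surely, $\ell_n(v)\to\ell(v)=\log v+v_0/v$ uniformly on compact subsets of $(0,\infty)$. The limit has its unique minimum at $v_0$.

(b) *Large $v$.* Monotonicity of the first term gives $\liminf_n\inf_{v\ge M}\ell_n(v)\ge\log M$.

(c) *Small $v$.* Condition on the covariates. The coordinates $z_i$ of $Y$ in an orthonormal eigenbasis of $K_n$ are independent normal variables with variance $v_0$, and

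$$e^{-n\ell_n(v)/4}=\prod_i\Big(\frac{\kappa_i+1}{\kappa_i+v}\Big)^{1/4}\exp\Big\{-\frac{z_i^2}{4(\kappa_i+v)}\Big\}.$$

Let $v\le\delta\le1$. Each of the $o(n)$ factors with $\kappa_i>\delta$ is at most $(1+1/\delta)^{1/4}$. Every other factor is at most $2^{1/4}U_\delta(z_i)$, where

$$U_\delta(z)=\sup_{0<t\le2\delta}t^{-1/4}e^{-z^2/(4t)}.$$

The function $U_1$ is $O(|z|^{-1/2})$ near zero and has Gaussian tails, so it is integrable. By scaling, $\int U_\delta=\delta^{1/4}\int U_1$. The densities of the $z_i$ are bounded by $(2\pi v_0)^{-1/2}$. Thus, for large $n$,

$$\mathrm E\Big[\sup_{v\le\delta}e^{-n\ell_n(v)/4}\ \Big|\ X_1,X_2,\dots\Big]\le(C\delta^{1/4})^n,$$

with $C$ independent of $\delta$. By Markov's inequality and the Borel–Cantelli lemma, $\inf_{v\le\delta}\ell_n(v)\ge-4\log(2C\delta^{1/4})$ eventually.

Take $M$ large and $\delta$ small. By (a)–(c), outside any given neighborhood of $v_0$ we eventually have $\ell_n\ge\ell(v_0)+2c$ for some $c>0$. On a smaller neighborhood, which has positive prior probability, eventually $\ell_n\le\ell(v_0)+c$. The theorem follows. $\square$

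## Appendix C. Proof of Theorem 3

Put $v_1=v_0/2$ and $v_2=2v_0$. By Theorem 2, it suffices to work conditionally on $v$, uniformly over $[v_1,v_2]$. Given $v$ and $D_n$, we have $\eta=f_{\hat\theta_v}+Z$, where $Z$ is a centered Gaussian process with variance $c_{n,v}$, and

$$\hat\theta_v=(\Phi^*\Phi+v)^{-1}\Phi^*Y,\qquad c_{n,v}(x)=v\langle\phi(x),(\Phi^*\Phi+v)^{-1}\phi(x)\rangle.$$

*The mean.* For any $\theta$, and with $b$ as in Appendix B,

$$(\Phi^*\Phi+v)^{1/2}(\hat\theta_v-\theta)=(\Phi^*\Phi+v)^{-1/2}(\Phi^*b+\Phi^*\epsilon-v\theta).$$

Take norms, and use $A_v\le A_{v_1}\le I$. With $C$ depending only on $v_0$, we obtain

$$\|f_{\hat\theta_v}-f_\theta\|_{2,n}+\frac{|\hat\theta_v-\theta|}{\sqrt n}\le C\mathcal E_n(\theta), \tag{C.1}$$

where

$$\mathcal E_n(\theta)=\|\eta_0-f_\theta\|_{2,n}+\frac{|\theta|+(\epsilon^\top A_{v_1}\epsilon)^{1/2}}{\sqrt n}.$$

For part (2), put $\mathcal N(f)=\|f\|_p$. For part (1), put $\mathcal N(f)=\|f/w\|_{4/3}$ with $w=\max(s,1)$, and note that $\phi/w$ satisfies INT$_4$. In both cases $\mathcal N$ is a quasi-norm dominated by $\|\cdot\|_2$, and convergence in $\mathcal N$ implies convergence in $d_Q$. Theorem 1 and (C.1) give an almost surely finite $\Gamma'$ such that, for all $n$ and $\theta$,

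$$\sup_{v_1\le v\le v_2}\mathcal N(f_{\hat\theta_v}-\eta_0)\le\Gamma'\{\mathcal E_n(\theta)+\|\eta_0-f_\theta\|_2\}. \tag{C.2}$$

For fixed $\theta$, Lemma 9 and the strong law give $\mathcal E_n(\theta)\to\|\eta_0-f_\theta\|_2$. By Assumption SUP, the left side of (C.2) tends to zero almost surely.

*The fluctuation.* The variance $c_{n,v}$ is at most $s^2$, decreases in $n$ and increases in $v$. Put

$$\omega_n=\frac{c_{n,v_2}}{v_2+c_{n,v_2}},\qquad\text{so that}\qquad c_{n,v}\le(v_2+s^2)\,\omega_n.$$

We use exchangeability as in [7]. By the Sherman–Morrison formula, $\omega_n(X_{n+1})$ is the last diagonal entry of the matrix $A_{v_2}$ built from $n+1$ points. Hence $\mathrm E\,Q\omega_n=\mathrm E\operatorname{tr}A_{v_2}/(n+1)$, which tends to zero by Lemma 9 and bounded convergence. Monotonicity gives $Q\omega_n\to0$ almost surely.

It follows that $c_{n,v_2}\to0$ in $Q$-probability, and so

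$$\mathrm E[Q\min(|Z|,1)\mid D_n,v]\le Q\min(c_{n,v_2}^{1/2},1)\to0.$$

This proves part (1). Under INT$_r$, Hölder's inequality gives

$$\mathrm E[Q|Z|^p\mid D_n,v]\le Qc_{n,v}^{p/2}\le\|(v_2+s^2)^{1/2}\|_r^p\,(Q\omega_n)^{p/2}\to0, \tag{C.3}$$

which proves part (2). $\square$

## Appendix D. Proof of Theorem 4

*Construction.* The coordinates of $\phi$ will be

$$b_k(1+H_k\psi_k(x))\quad\text{and}\quad b_ke^{-kx},\qquad k\ge1.$$

Here $\psi_k$ is the tent function of height one on an interval $I_k\subset(2^{-k},2^{1-k})$ of length $q_k=2^{-k}/n_k$. The exponentials alone span a dense subspace of $C[0,1]$.

Set $n_0=1$, and suppose that the stages before $k$ are complete. Let $E_k$ be the span of $1+H_j\psi_j$ for $j<k$ and $e^{-jx}$ for $1\le j\le k$. Then $1\notin E_k$. Indeed, the corners of the tents force their coefficients to vanish, and distinct exponentials are linearly independent. So there is $C_k\ge1$ with

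$$|t|+\|h\|_\infty\le C_k\|t+h\|_2\qquad(t\in\mathbb R,\ h\in E_k). \tag{D.1}$$

Put $L_k=kC_k$ and $b_k=L_k/\sqrt{n_k}$. If $r>0$, put $H_k=2^{-k}b_k^{-1}q_k^{-1/r}$. Choose $n_k>n_{k-1}$ so that:

(a) with probability at least $1-2^{-k}$, we have $\|f\|_2\le2\|f\|_{2,n_k}$ for all $f\in\mathbb R+E_k$;

(b) $b_k^2\le2^{-k}/n_{k-1}$ and $b_k^2(k+\log n_k)\le1$;

(c) $H_k\ge k$ and $q_kG(H_k/8)>4k$.

Conditions (a) and (b) hold for all large $n_k$. If $r>0$, then $H_k$ is a fixed multiple of $n_k^{1/p}$, so $q_kH_k^p$ does not depend on $n_k$. The growth and monotonicity of $G$ then give (c) for infinitely many $n_k$. If $r=0$, choose $n_k$ first, and then take $H_k$ large enough for (c).

Since the $I_k$ are disjoint,

$$s\le2+2\sum_kb_kH_k\psi_k<\infty. \tag{D.2}$$

For $0<r<\infty$, we have $\sum q_k(b_kH_k)^r=\sum2^{-kr}<\infty$. For $r=\infty$, the sup norms of the coordinates are summable, so the series for $W$ converges uniformly. This proves (i).

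*The posterior.* Let $n=n_k$. The probability that one of $X_1,\dots,X_n$ lies in $\bigcup_{j\ge k}I_j$ is at most $2^{1-k}$. Almost surely, for all large $k$, none does and the event in (a) holds.

Outside $\bigcup_{j>k}I_j$, the squares of the coordinates from stages $j>k$ sum to at most $2\sum_{j>k}b_j^2\le1/n$. Thus $K_n$ is the sum of two nonnegative matrices, one of rank at most $2k$ and one of trace at most one. Hence $\operatorname{tr}A_{v_1}\le2k+1/v_1$, and (B.1) and (b) give $\epsilon^\top A_{v_1}\epsilon=O(b_k^{-2})$.

Let $\theta$ have the single nonzero coordinate $b_k^{-1}$, placed so that $f_\theta=1+H_k\psi_k$. This function equals $\eta_0$ at every observed covariate. By (C.1), uniformly in $v\in[v_1,v_2]$,

$$\|f_{\hat\theta_v}-1\|_{2,n}+n^{-1/2}|\hat\theta_v-\theta|=O(1/L_k).$$

Write $f_{\hat\theta_v}=t(1+H_k\psi_k)+h+h'$, where $h\in E_k$ and $h'$ comes from the later stages. By the Cauchy–Schwarz inequality, $|h'|=O(1/L_k)$ at the observed covariates and on $I_k$. Therefore $\|t-1+h\|_{2,n}=O(1/L_k)$. Now (a) and (D.1) give $|t-1|+\|h\|_\infty=O(1/k)$.

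For large $k$, it follows that $f_{\hat\theta_v}-1\ge H_k/4$ on the middle half of $I_k$. By (D.2), the posterior standard deviation there is at most $2+2b_kH_k=o(H_k)$. Chebyshev's inequality and Fubini's theorem show that $|Z|\le H_k/8$ on at least half of this middle half, with conditional probability tending to one uniformly in $v$. On that event,

$$\int G(|\eta-1|)\,dQ\ge\tfrac14q_kG(H_k/8)>k.$$

Theorem 2 completes the proof. $\square$

## Appendix E. Proof of Theorem 6

We first obtain an almost sure version of the bound on the expected log determinant in Seeger et al. [12]. The Cauchy–Binet formula, in an eigenbasis of $\mathrm E\,\phi(X_1)\otimes\phi(X_1)$, gives

$$\mathrm E\det K_k=k!\sum_{j_1<\dots<j_k}\lambda_{j_1}\cdots\lambda_{j_k}.$$

Expanding in principal minors, we get

$$\mathrm E\det(I+K_n/v)=\sum_{k=0}^n\binom nkv^{-k}\,\mathrm E\det K_k\le\prod_j(1+n\lambda_j/v).$$

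By Markov's inequality and the Borel–Cantelli lemma, for each fixed $v$, almost surely for all large $n$,

$$\log\det(I+K_n/v)\le\sum_j\log(1+n\lambda_j/v)+2\log n=O(n\xi_n^2). \tag{E.1}$$

Since $\operatorname{tr}A_{v_1}\le\log\det(I+K_n/v_1)$, (B.1) gives $\epsilon^\top A_{v_1}\epsilon=O(n\xi_n^2)$. Also, $\|\eta_0-f_{\theta_n}\|_{2,n}\le\xi_n\|F\|_{2,n}=O(\xi_n)$. Taking $\theta=\theta_n$ shows that the left side of (C.2) is $O(\xi_n)$ almost surely.

For the fluctuation, successive conditioning gives

$$\log\det(I+K_n/v_2)=\sum_{i=0}^{n-1}\log\Big(1+\frac{c_{i,v_2}(X_{i+1})}{v_2}\Big)\ge\sum_{i=0}^{n-1}\omega_i(X_{i+1}).$$

Because $0\le\omega_i\le1$, the sequence $\exp\sum_{i<n}\{Q\omega_i/2-\omega_i(X_{i+1})\}$ is a nonnegative supermartingale, and so it is almost surely bounded. By monotonicity and (E.1),

$$nQ\omega_n\le\sum_{i<n}Q\omega_i\le2\log\det(I+K_n/v_2)+O(1)=O(n\xi_n^2).$$

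The bound in (C.3) is therefore $O(\xi_n^p)$. Markov's inequality and Theorem 2 finish the proof. $\square$
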